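# A Conservative Dichotomy for Global Constraints over Unbounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which catalogues of global constraints can be combined freely without losing tractability. We work in the conservative setting, where each variable may be given any finite domain, listed in the input. We place no bound on domain sizes, arities or overlaps between scopes, and we assume no particular representation of the constraints.

We show that, unless P = NP, a catalogue is tractable exactly when its one-constraint instances are tractable and its constraints are preserved by a conservative ternary weak near-unanimity operation. Our algorithm uses the constraints only through their propagators, is not given the operation, and runs in time polynomial in the size of the instance, including its domains. To our knowledge this is new even for table constraints, where it makes Bulatov's conservative dichotomy uniform in the domain.

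## 1 Introduction

A constraint solver offers a catalogue of global constraints, each with its own propagator. The user chooses a domain for each variable and posts constraints on overlapping scopes. When does an efficient algorithm for each constraint yield an efficient algorithm for their conjunction?

Cohen, Jeavons, Thorstensen and Živný [12] studied this question without fixing a representation. Their condition restricts both the catalogue and the way in which scopes overlap. They asked which other restrictions suffice, and suggested that the focus on table constraints has limited the influence of tractability theory on solvers.

For tables over a fixed finite domain, the tractable constraint languages are known [6, 19]. There are two obstacles to using that classification for a solver's catalogue. The table of a global constraint can be exponentially larger than its description. Moreover, the domains are part of the input, whereas the algorithms behind the classification treat the domain size as a constant. The following family of problems presents both obstacles.

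**Example 1.** Each variable ranges over an arbitrary finite set of non-zero integers. Any number of constraints of the following two kinds may be posted, on any scopes:

- $\alpha_1|x_1|+\dots+\alpha_r|x_r|\ge |y|+\beta$, with integer coefficients and all $\alpha_i\ge0$;
- $|x_1|=\dots=|x_r|$, and the number of negative values among $x_1,\dots,x_r$ is odd exactly when their common absolute value belongs to a listed set.

The scopes are unrestricted, so structural results do not apply. The family includes linear equations modulo 2, which defeat local consistency, and dual Horn clauses, which have no Mal'tsev polymorphism. Both arities and domains are unbounded. Our results show that this family is tractable.

We classify all catalogues in the *conservative* setting, where every variable may be given any explicitly listed finite domain. If a catalogue is preserved by a conservative ternary weak near-unanimity operation, then its instances can be solved in polynomial time with polynomially many propagator calls. Otherwise they are NP-hard (Theorems 4 and 5). The degree of the polynomial is an absolute constant. The algorithm does not need to know the operation, which on an infinite set of values need not be computable.

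Previous work on implicit constraints has largely concerned structural restrictions [10, 12, 14, 18]. For constraints given by automata over a finite alphabet, there is a Boolean dichotomy, and there are algorithms for particular polymorphisms [7, 15]. Lemma 6.3 of [21] computes compact representations of oracle constraints without being given the operations, for domains of bounded size.

For tables over a fixed domain, the conservative dichotomy is due to Bulatov [4], with shorter proofs in [1, 5]. Carbonnel [8] showed that its criterion can be tested in polynomial time. He also noted that the known solving algorithms are not polynomial in the domain size, even when the operations are supplied. Algorithms that are polynomial in the domain size were known in special cases, such as bounded width [16] and conservative Mal'tsev languages [9]. For general tractable languages, recent preprints study universal algorithms [22] and fixed-parameter tractability in the domain size [23].

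To obtain our results, we first describe the constraints whose domains are connected in a suitable directed graph. Such a constraint breaks into groups of variables that interact only through parity equations. We then combine singleton arc consistency [13] with Gaussian elimination, in the spirit of [11, 20]. Initially the algorithm does not know which partitions of the domains carry parity equations. We prove that whenever it reaches a dead end, all remaining domains are connected, and a new piece of one of these partitions can be read from the propagators. There are only polynomially many pieces to learn, and the algorithm never recurses on the domain size.

## 2 Global Constraints and Propagators

Fix a countable set $\mathcal U$ of values, encoded as strings.

**Definition 1 (Global constraints).** Following [12], a *global constraint* $e[\delta]$ consists of a polynomial-time algorithm $e$ and a description $\delta$, which fixes an arity $r\ge1$ and any other parameters. Its *relation* is the set of tuples in $\mathcal U^r$ that $e$ accepts with parameters $\delta$. A *catalogue* is a set of global constraints.

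**Definition 2 (CSP instance).** An *instance* has a finite non-empty set $V$ of variables, an explicitly listed finite domain $D_x\subseteq\mathcal U$ for each $x\in V$, and a list of constraints. Each constraint $c$ applies a global constraint to a tuple of distinct variables, its *scope*. We write $R_c$ for the set of accepted assignments of the scope with values in the domains. A *solution* is an assignment of $V$ that satisfies every constraint. The size of the instance is the total size of its domains, scopes and descriptions.

For a catalogue $\mathcal C$, let $\mathrm{CSP}(\mathcal C)$ be the problem of deciding whether an instance with constraints from $\mathcal C$ has a solution. Let $\mathrm{CSP}_1(\mathcal C)$ be its restriction to instances with one constraint. A problem is *tractable* if it is solvable in polynomial time.

In [12] a description also names its variables. Here a constraint from the catalogue may be posted on any variables, with any domains.

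For a tuple $t$, we write $t|_U$ for its restriction to a set $U$ of coordinates, and $t[x\leftarrow a]$ for the result of changing one entry. For $R\subseteq\prod_x A_x$, the *projection* $\pi_U(R)$ is $\{t|_U:t\in R\}$, where coordinates of $U$ not belonging to $R$ are ignored. The projection is *full* if it is the whole product of the corresponding sets $A_x$. The relation $R$ is *subdirect* if all its unary projections are full.

**Definition 3 (Boxes and propagators).** A *box* $B$ is a choice of a non-empty set $B_x\subseteq D_x$ for each variable. Inclusions and unions of boxes are taken variable by variable. Let $R[B]$ be the set of tuples of $R$ with all entries in $B$. A *propagator query* asks whether $R_c[B]$ is empty, for a given constraint $c$ and box $B$.

A box $B$ is *arc consistent* if $\pi_{\{x\}}(R_c[B])=B_x$ for every constraint $c$ and every $x$ in its scope.

A propagator query is just an instance of $\mathrm{CSP}_1(\mathcal C)$. One query tests membership in a projection of $R_c[B]$, and polynomially many queries find a tuple of $R_c[B]$ if there is one. Unions of arc consistent boxes are arc consistent. Hence, by deleting unsupported values, we can find the largest arc consistent box inside a given box, or learn that there is none.

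**Example 2 (Propagators).** Queries to table constraints are answered by scanning the table. For a negative constraint, which lists its forbidden tuples, we compare the number of distinct forbidden tuples in the box with the size of the box. Dynamic programming handles constraints given by automata. It also handles counting constraints over a bounded number of values, that is, constraints that depend only on how often each value occurs.

For the first kind of constraint in Example 1, we maximise each $|x_i|$ and minimise $|y|$. For the second kind, we try each absolute value in turn.

## 3 Closed Constraint Catalogues

**Definition 4 (Closed catalogues and instances).** A *weak near-unanimity operation* (WNU) will always mean a ternary operation $w$ satisfying
$$w(a,a,a)=a,\qquad w(a,a,b)=w(a,b,a)=w(b,a,a).$$
It is *conservative* if $w(a,b,c)\in\{a,b,c\}$ for all $a,b,c$. It *preserves* a relation if applying it coordinatewise to three tuples of the relation always gives a tuple of the relation.

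A catalogue is *closed* if some conservative WNU on $\mathcal U$ preserves all its relations. An instance is *closed* if we can choose a conservative WNU on each domain $D_x$ so that, applied coordinatewise, these operations preserve every $R_c$.

Every instance over a closed catalogue is closed. The definition for instances is more liberal, since different variables may use different operations.

**Example 3.** The maximum, minimum and median of three integers are conservative WNUs. For Example 1, put $w(a,b,c)=abc/m^2$ if $|a|=|b|=|c|=m$. Otherwise let $w(a,b,c)$ be the first argument of largest absolute value.

This is a conservative WNU. It acts as the maximum on absolute values, so it preserves the first kind of constraint. Given three tuples satisfying a constraint of the second kind, it either returns one of them or multiplies their signs, and in both cases the result satisfies the constraint. So this catalogue is closed.

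We use two earlier results. The first combines the hardness half of Bulatov's dichotomy with his normal form for the polymorphisms in the remaining case.

**Theorem 1 ([4]).** Let $\Gamma$ be a finite set of relations on a finite set, including all unary relations. Then either the constraint satisfaction problem over $\Gamma$ is NP-complete, or $\Gamma$ is preserved by ternary operations $g$ and $h$ such that one of the following holds on each two-element subset:

1. $g$ and $h$ are both the maximum operation for the same order of the subset;
2. $g$ is the majority operation and $h$ is the first projection;
3. $g$ is the first projection and $h$ is the minority operation.

**Proposition 1.** If a catalogue $\mathcal C$ is not closed, then $\mathrm{CSP}(\mathcal C)$ is NP-hard.

*Proof.* Each entry of a conservative ternary operation has at most three possible values. Each WNU identity, and each requirement to map three given tuples into a relation, involves finitely many entries. By compactness, there are a finite set $A\subseteq\mathcal U$ and finitely many constraints in $\mathcal C$ whose relations, restricted to $A$, are preserved by no common conservative WNU.

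Let $\Gamma$ consist of these restrictions and all unary relations on $A$. If the operations in Theorem 1 existed, then
$$g\bigl(h(a,b,c),h(b,c,a),h(c,a,b)\bigr)$$
would be a conservative WNU preserving $\Gamma$. So the problem over $\Gamma$ is NP-complete.

To reduce it to $\mathrm{CSP}(\mathcal C)$, express the unary constraints as domains inside $A$. It remains to remove repeated variables from scopes. Let $r$ be the largest arity in $\Gamma$. Replace each variable by $r|A|$ copies, and post each constraint on all choices of distinct copies of its variables. A solution of the old instance clearly gives one of the new instance. Conversely, a solution of the new instance gives some value to at least $r$ copies of each variable, and these values solve the old instance. ∎

From now on, an *algebra* is a non-empty finite set with a WNU $w$. Subalgebras, products and quotients have their usual meanings. An algebra is *conservative* if $w$ is, and then every non-empty subset is a subalgebra. A congruence is *proper* if it has at least two blocks. An algebra is *simple* if it has at least two elements and equality is its only proper congruence.

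A subdirect subalgebra $R$ of $A\times A'$ can be viewed as a bipartite graph. Its components induce congruences $\lambda$ on $A$ and $\lambda'$ on $A'$, together with an isomorphism $A/\lambda\cong A'/\lambda'$. We call these the *link congruences*, and call $R$ *linked* if it has one component.

A subalgebra $X$ of $A$ is *absorbing* if some term operation takes a value in $X$ whenever all but at most one of its arguments lie in $X$. The second result we use is the Absorption Theorem of Barto and Kozik, specialised to our algebras.

**Theorem 2 ([2]).** Let $R$ be a linked subdirect subalgebra of $A\times A'$. If neither $A$ nor $A'$ has an absorbing subalgebra other than itself, then $R=A\times A'$.

## 4 The Structure of Closed Constraints

This section concerns a single relation and involves no computation. We write
$$a\cdot b=w(a,a,b).$$

**Definition 5 (Connected algebras).** There is an *arc* $a\to b$ in an algebra if $a\ne b$, the set $\{a,b\}$ is a subalgebra, and $a\cdot b=b$. An algebra is *connected* if its directed graph of arcs is strongly connected.

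On a two-element algebra, $w$ is the majority operation if there are no arcs, a maximum operation if there is one arc, and the minority operation if there are two. In the last case we identify the algebra with $\mathbb F_2$, where $w(a,b,c)=a+b+c$. Thus arcs correspond to the semilattice and affine edges of [4, 5].

**Lemma 1.**

(a) Quotients and finite products of connected algebras are connected.

(b) If $A$ is connected, and a non-empty set $X\subseteq A$ satisfies $a\cdot b\in X$ for all $a\in X$ and $b\in A$, then $X=A$.

(c) A linked subdirect subalgebra of the product of two connected algebras is full.

*Proof.* A homomorphism either collapses an arc or maps it to an arc, and in a product we can move one coordinate at a time. This proves (a). In (b), no arc leaves $X$.

For (c) we apply Theorem 2. If $X$ is a proper subalgebra of a connected algebra, then some arc $a\to b$ leaves $X$. On $\{a,b\}$, every term operation is either a sum of an odd number of its arguments or the maximum, for $a<b$, of a non-empty set of them. So placing $b$ in a suitable position, and $a$ in all the others, gives $b$. Hence $X$ is not absorbing. ∎

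We will treat certain groups of variables as single coordinates. The resulting algebras need not be conservative, but they retain the following property.

**Definition 6 (Layered algebras).** A *layered algebra* is an algebra $A$ with a homomorphism $\varphi$ onto a simple, connected, conservative algebra $Q$, satisfying the condition below. The fibres of $\varphi$ are called *classes*.

$(*)$ If the class of $w(a,b,c)$ contains exactly one element of the set $\{a,b,c\}$, then $w(a,b,c)$ is that element.

By $(*)$, two elements from different classes form a subalgebra, which $\varphi$ maps isomorphically onto its image. Any two classes, equal or not, are joined by a non-empty directed walk in $Q$. It follows that a layered algebra is connected.

Conversely, a connected conservative algebra with at least two elements is layered: take the quotient by a maximal proper congruence.

**Lemma 2.** Let $A$ and $A'$ be layered.

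(a) Every proper congruence of $A$ refines the partition into classes. In particular, that partition is determined by the algebra.

(b) A subdirect subalgebra $R$ of $A\times A'$ either is full or *matches classes*, meaning that there is a bijection between the classes of $A$ and those of $A'$ that every pair in $R$ respects.

*Proof.* (a) Let $\lambda$ be a congruence not contained in the kernel of $\varphi$. Since $Q$ is simple, these two congruences generate the full congruence. So the image of $A$ in $A/\lambda\times Q$ is linked, and it is full by Lemma 1.

Choose an arc $q\to q'$ in $Q$, and let $\alpha,\beta,\gamma\in A/\lambda$. By fullness, they have representatives in the classes $q',q,q$, respectively. Then $(*)$ gives $w(\alpha,\beta,\gamma)=\alpha$. Choosing representatives in $q,q',q$ instead gives $w(\alpha,\beta,\gamma)=\beta$. Thus $A/\lambda$ has one element.

(b) If $R$ is not full, its link congruences $\lambda,\lambda'$ are proper by Lemma 1(c). By (a), the classes induce the greatest proper congruences of $A/\lambda$ and $A'/\lambda'$. These correspond under the isomorphism induced by $R$. ∎

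Next we show that a minimal dependency among three or more coordinates forces a parity equation.

**Lemma 3.** Let $R$ be a subalgebra of a product of layered algebras $A_1,\dots,A_n$, where $n\ge3$. Suppose that $R$ is not full, but all its projections onto fewer than $n$ coordinates are. Then each $A_i$ has two classes, and $\sum_i\varphi_i(t_i)\in\mathbb F_2$ is the same for all $t\in R$.

*Proof.* View $R$ as a binary relation between $A_i$ and $\prod_{j\ne i}A_j$. By Lemma 1, its link congruence on $A_i$ is proper. By Lemma 2(a), the other entries of a tuple therefore determine the class of entry $i$.

Fix all entries except those in positions $i$ and $j$. The remaining binary relation is subdirect and not full, so it matches classes. Thus changing entry $j$ within its class does not change the class required at $i$. It follows that the image $T$ of $R$ in $\prod_iQ_i$ has the following property: any values for any $n-1$ coordinates have a unique extension in $T$.

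Fix all but three coordinates of $T$, say all but the first three. We obtain a subalgebra $L$ of $Q_1\times Q_2\times Q_3$ with the same unique extension property. Given distinct $c,c'\in Q_3$, choose tuples
$$u=(a,b,c),\qquad u'=(a,b',c'),\qquad u''=(a',b,c')$$
in $L$. Then $a\ne a'$ and $b\ne b'$. By conservativity and uniqueness, $\{u,u'\}$ and $\{u,u''\}$ are subalgebras. So the ordered pairs $(a,a')$, $(b,b')$ and $(c,c')$ are isomorphic as algebras.

Suppose that $c\cdot c'=c$. Then $w(u,u',u'')=(a,b,c'\cdot c)$, which forces $c'\cdot c=c$. But now $u'\cdot u''=(a,b,c')$, contradicting uniqueness. Hence $c\to c'$ for all distinct $c,c'$. So $w$ is the minority operation on all three pairs, and
$$w(u,u',u'')=(a',b',c)\in L.$$

Suppose that $Q_3$ has a third element $c''$. Then $L$ contains a tuple $v=(a'',b,c'')$ with $a''\notin\{a,a'\}$, and as above $w$ is the minority operation on $\{a,a''\}$. Thus $w(u,u',v)=(a'',b',e)$ for some $e\in\{c,c',c''\}$. In these three cases the tuple differs in exactly one entry from $(a',b',c)$, $u'$ or $v$, respectively. This contradicts uniqueness.

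By symmetry, every $Q_i$ has two elements, and so is $\mathbb F_2$. A subset of $\mathbb F_2^n$ with the unique extension property is defined by one parity equation on all the coordinates. ∎

**Lemma 4.** Let $R$ be a subdirect subalgebra of a product of layered algebras $A_1,\dots,A_n$, with all binary projections full. Then $R$ is the solution set of a system of equations
$$\sum_{j\in K}\varphi_j(t_j)=\varepsilon_K\quad\text{in }\mathbb F_2.$$
In each equation, $|K|\ge3$, every $A_j$ with $j\in K$ has two classes, and the projections of $R$ onto proper subsets of $K$ are full. Moreover, $R$ is connected.

*Proof.* Let $I$ be a maximal set of coordinates with $\pi_I(R)$ full. For each $i\notin I$, choose a minimal set $K_i\subseteq I\cup\{i\}$ whose projection is not full. It contains $i$ and has at least three elements. Lemma 3 gives an equation on $K_i$ that holds throughout $R$.

We show by induction that, for every $J\supseteq I$, the projection $\pi_J(R)$ is the whole solution set of the equations indexed by $J\setminus I$. This holds for $J=I$. Suppose it holds for $J'$, let $J=J'\cup\{i\}$ with $i\notin J'$, and put $P=\pi_{J'}(R)$. For $p\in P$, let $\sigma(p)$ be the class that the equation on $K_i$ requires at $i$.

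Fix $a\in A_i$, and label the classes so that $\varphi_i(a)=0$. The set
$$Y=\{p\in P:(p,a)\in\pi_J(R)\}$$
is a non-empty subset of $\sigma^{-1}(0)$. We must show that it is all of $\sigma^{-1}(0)$. Any $q,q'\in\sigma^{-1}(1)$ extend to $\pi_J(R)$ by elements $b,b'$ of class 1, and $w(a,b,b')=a$ by $(*)$. Hence
$$p\in Y,\quad q,q'\in\sigma^{-1}(1)\quad\Longrightarrow\quad w(p,q,q')\in Y.\tag{1}$$

Let $Z$ be the set of coordinates in $J$ with two classes. Let $H\subseteq\mathbb F_2^Z$ be the solution space of the homogeneous versions of the equations indexed by $J\setminus I$. For $u\in H$, a *$u$-flip* of $p\in P$ replaces each entry $p_k$ with $u_k=1$ by any element of the other class. By induction the result lies in $P$, and $\sigma$ changes by $u_i$.

The classes of any two tuples of $R$ differ on $Z$ by a vector in $H$. So subdirectness gives some $v\in H$ with $v_i=1$. We now exhibit three kinds of move that stay inside $Y$.

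*Flips with $u_i=0$.* Let $p'$ be such a $u$-flip of $p\in Y$. For each $k\in Z\setminus\{i\}$ choose $\bar p_k$ in the class not containing $p_k$, with $\bar p_k=p'_k$ when $u_k=1$. Let $q$ and $q'$ be the $v$-flip and the $(u+v)$-flip of $p$ that use these elements. As $w$ is the minority operation on each $\{p_k,\bar p_k\}$, we have $w(p,q,q')=p'$. So $p'\in Y$ by (1).

*Changing an entry $k\in Z\setminus\{i\}$ within its class.* Since $\pi_{\{i,k\}}(R)$ is full, some $u\in H$ has $u_i=0$ and $u_k=1$. Apply two $u$-flips. In the second, choose the desired element at $k$ and restore all the other entries.

*Changing an entry $k\notin Z$.* This coordinate occurs in no equation. Let $p_k\to b$ be an arc, and let $q$ be a $v$-flip of $p\in Y$. Then $w(p,q,q[k\leftarrow b])=p[k\leftarrow b]$, which lies in $Y$ by (1). Since $A_k$ is connected, we can reach any value at $k$.

These moves lead from any member of $Y$ to every member of $\sigma^{-1}(0)$, which completes the induction.

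Finally, consider flips on all $n$ coordinates. A non-trivial flip is an arc of $R$, and so is a move along an arc in one coordinate with more than two classes. By subdirectness, every coordinate with two classes is changed by some flip, so two flips change it within its class. Hence $R$ is connected. ∎

We can now describe a relation on connected domains completely.

**Definition 7 (Strands).** Let $R$ be a subdirect subalgebra of a product of connected conservative algebras $E_x$. Distinct coordinates $x,y$ are *matched* in $R$ if $\pi_{\{x,y\}}(R)$ is not full.

Matched coordinates have at least two values each, and by Lemma 2(b) their classes correspond bijectively. So being equal or matched is an equivalence relation on the coordinates with $|E_x|\ge2$. Its blocks are the *strands* of $R$.

**Theorem 3.** Let $R$ be a subdirect subalgebra of a product of connected conservative algebras $E_x$, and let $J$ contain one coordinate from each strand. There is a system of equations
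$$\sum_{x\in K}\varphi_x(t_x)=\varepsilon_K\qquad(K\subseteq J)$$
such that a tuple $t\in\prod_xE_x$ belongs to $R$ if and only if it satisfies these equations and $t|_W\in\pi_W(R)$ for every strand $W$.

In each equation, $|K|\ge3$, every $E_x$ with $x\in K$ has two classes, and the projections of $R$ onto proper subsets of $K$ are full. Moreover, $R$ is connected.

*Proof.* Coordinates with one value can be ignored. For a strand $W$, classify the tuples of $\pi_W(R)$ by the class of their entry at the coordinate in $W\cap J$. Tuples in different classes then have entries in different classes at every coordinate of $W$. Hence conservativity gives $(*)$, and $\pi_W(R)$ is layered.

For distinct strands $W,W'$, the projection $\pi_{W\cup W'}(R)$ equals $\pi_W(R)\times\pi_{W'}(R)$. Otherwise it would match classes by Lemma 2(b), and the two strands would coincide. Now apply Lemma 4, with one coordinate for each strand. ∎

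To deal with domains that are not connected, we pass to the following subsets.

**Definition 8 (Sinks).** A *sink* of a conservative algebra is a strongly connected component of its graph that no arc leaves.

A sink $E$ is a connected subalgebra. If $a\in E$, then $a\cdot b\in E$ for every $b$, and $a\cdot b=a$ when $b\notin E$. Every non-empty set that no arc leaves contains a sink.

**Example 4.** For the operation in Example 3, there is an arc $a\to b$ between distinct values exactly when $|a|\le|b|$. A domain has one sink, consisting of its values of largest absolute value.

Sinks are the as-components of [5]. The next two lemmas are versions of the rectangularity and Chinese remainder properties in [4, 5]; see also [1]. We derive them from Theorem 3 for completeness.

**Lemma 5.** Let $R$ be a subdirect subalgebra of a product of conservative algebras $B_x$. Let $E_x$ be a sink of $B_x$ for each $x$, and suppose that $R[E]\ne\emptyset$. Call $x$ and $y$ *tied* if $r_x\in E_x\Leftrightarrow r_y\in E_y$ for every $r\in R$.

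(a) If $x$ and $y$ are not tied, then $\pi_{\{x,y\}}(R[E])=E_x\times E_y$.

(b) Partition the coordinates so that tied coordinates lie in the same part. If $t\in\prod_xE_x$ and $t|_U\in\pi_U(R)$ for every part $U$, then $t\in R$.

*Proof.* We first show that, for every non-empty set $U$ of coordinates,
$$\pi_U(R[E])=\pi_U(R)[E].\tag{2}$$
If $s\in R[E]$ and $r\in R$, then $s\cdot r\in R[E]$. So, by Lemma 1(b), equation (2) holds whenever its right-hand side is connected. This is the case when $U=\{x\}$, so $R[E]$ is subdirect in $\prod_xE_x$. For general $U$, the right-hand side is therefore subdirect too, and it is connected by Theorem 3.

Apply Theorem 3 to $R[E]$. Let $K$ be either a matched pair or the set of coordinates of one of the equations. In both cases, the projections of $R[E]$ onto proper subsets of $K$ are full, and the class of each entry in $K$ is determined by the other entries in $K$.

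We claim that all coordinates in $K$ are tied. Otherwise there are $r\in R$ and $i,j\in K$ with $r_i\in E_i$ and $r_j\notin E_j$. As $E_i$ is layered, there is an arc $a\to r_i$ with $a\in E_i$ in a different class from $r_i$. Choose $s\in R[E]$ with $s_i=a$, and with $s_k=r_k$ for every $k\in K\setminus\{i\}$ such that $r_k\in E_k$. This is possible because we prescribe no value at $j$.

The tuple $s\cdot r\in R[E]$ agrees with $s$ on $K\setminus\{i\}$ but lies in a different class at $i$. This contradiction proves the claim.

Part (a) follows at once. In (b), every strand and every equation of $R[E]$ lies within one part. So $t\in R[E]$ by (2) and Theorem 3. ∎

**Lemma 6.** Let $R$ be a subdirect subalgebra of a product of conservative algebras $B_x$, and let $E_x$ be a sink of $B_x$ for each $x$. If $\pi_{\{x,y\}}(R)[E]\ne\emptyset$ for all $x,y$, then $R[E]\ne\emptyset$.

*Proof.* Otherwise, project onto a minimal set of coordinates on which $R$ misses $E$. At least three coordinates remain; call three of them $1,2,3$. By minimality, for each coordinate $l$ some tuple of $R$ lies outside $E$ at $l$ and nowhere else.

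Fix $e_l\in E_l$ for $l=1,2,3$. The projection omitting coordinate 1 meets $E$, and coordinates 2 and 3 are not tied in it. By Lemma 5(a), some $t^1\in R$ has entries $e_2,e_3$ at these coordinates and lies outside $E$ only at coordinate 1. Define $t^2$ and $t^3$ symmetrically.

At coordinate $l\le3$, the entry of $w(t^1,t^2,t^3)$ is $e_l\cdot t^l_l=e_l$. Its other entries lie in $E$ by conservativity. So $R[E]\ne\emptyset$, a contradiction. ∎

## 5 A Polynomial-time Algorithm

Fix a closed instance, and a choice of operations witnessing that it is closed. Every non-empty subset of a domain is then a conservative algebra, and every non-empty $R_c[B]$ is a subalgebra of a product. The operations appear only in the analysis. All that the algorithm knows about them is stored in the following form.

**Definition 9 (Splits and records).** A *split* of a set $S\subseteq D_x$ is a partition into the two fibres of a homomorphism from $S$ onto $\mathbb F_2$.

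A *record* is a tuple $(x,a,a',b)$, where $a,a',b\in D_x$ and $b\notin\{a,a'\}$; we allow $a=a'$. It is *correct* if $\{a,a'\}$ and $\{b\}$ form a split of $\{a,a',b\}$. The *records of* a partition of $S$ into two non-empty parts are all those with $a,a'$ in one part and $b$ in the other.

Given a set $\mathcal K$ of correct records, we call $S\subseteq D_x$ *known* if it has such a partition with all its records in $\mathcal K$.

A set with a split is layered, so by Lemma 2(a) the split is unique and its parts are the classes. The records of a split are correct. Conversely, a partition whose records are all correct is a split. Indeed, three arguments of $w$ either lie in one part, where conservativity applies, or are covered by a record.

We can test in polynomial time whether $S$ is known, and if so find its split. Choose $a\in S$. If $S$ is known, the class of $a$ must be
$$\{a'\in S:(x,a,a',b)\in\mathcal K\text{ for some }b\in S\}.$$
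This set clearly includes the class of $a$, and a record with $a'$ in the other class would give $\{a,a',b\}$ two different splits. So there is only one partition to check.

**Definition 10 (Stable boxes).** Fix a set $\mathcal K$ of correct records. A *selection* for a box $S$ is a box $S'$ such that

- $S'_x$ is a class of $S_x$ when $S_x$ is known, and $S'_x=S_x$ otherwise; and
- $R_c[S']\ne\emptyset$ for every constraint $c$.

A box is *consistent* if it is arc consistent and has a selection. A box $B$ is *stable* if, for every variable $x$ and every $a\in B_x$, there is a consistent box $S\subseteq B$ with $S_x=\{a\}$.

When $\mathcal K$ is empty, stability is singleton arc consistency. For every $\mathcal K$, a solution, viewed as a box of singletons, is stable. In the rest of this section each propagator query counts as one step.

**Lemma 7.** Let $\mathcal K$ be a set of correct records.

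(a) An arc consistent box that contains a consistent box is consistent. In particular, stable boxes are consistent.

(b) In polynomial time we can find a stable box that is minimal under inclusion, or determine that there is no stable box.

*Proof.* (a) Let $S\subseteq T$, and let $S'$ be a selection for $S$. If $T_x$ is known, then either $S_x$ lies in one of its classes, or $S_x$ is known with the induced split. In both cases $S'_x$ lies in one class of $T_x$. Choosing these classes gives a selection for $T$ that contains $S'$. A stable box is a union of consistent boxes, so it is arc consistent, and hence consistent.

(b) We first show how to test whether an arc consistent box $S$ has a selection. Associate a bit with each variable whose set $S_x$ is known, to indicate a class. For a constraint $c$, the bit vectors realised on its scope by tuples of $R_c[S]$ form a non-empty set closed under $u+u'+u''$. This set is therefore an affine space over $\mathbb F_2$.

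One query tests whether a partial bit vector extends to a member of this space. Find a member $v$, one bit at a time. For each position $i$, find, if there is one, a member $v^i$ that agrees with $v$ before $i$ and differs from it at $i$. The vectors $v^i-v$ form a basis of the associated linear space, since there is exactly one for each possible leading position. Gaussian elimination now decides whether one choice of all the bits suits every constraint, that is, whether there is a selection.

Next, given a box $B$, repeatedly delete a value $a\in B_x$ if the largest arc consistent box $S\subseteq B$ with $S_x=\{a\}$ does not exist or is not consistent. By (a), this never deletes a value belonging to a stable box inside $B$. So either some $B_x$ becomes empty, and there is no such box, or we end with the largest one.

Apply this procedure to the initial domains. Then try deleting each remaining value and applying it again, keeping the result whenever it is a stable box. When no deletion succeeds, the current box is minimal. ∎

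We analyse minimal stable boxes by constructing smaller stable boxes from independent pieces.

**Lemma 8.** Let $B$ be stable and let $C\subseteq B$ be a box. Suppose that $V$ has a partition with the following properties.

1. If $x,y$ lie in the same part, then every arc consistent box $S\subseteq B$ with $S_x\subseteq C_x$ also has $S_y\subseteq C_y$.
2. For each constraint $c$, an assignment $t$ of its scope with entries in $C$ belongs to $R_c$ whenever $t|_U\in\pi_U(R_c[B])$ for every part $U$.

Then $C$ is stable.

*Proof.* Let $a\in C_x$. For each part $U$, choose $y\in U$ and $b\in C_y$, using $x$ and $a$ in the part containing $x$. Choose a consistent box $S^U\subseteq B$ with $S^U_y=\{b\}$. Define $S$ by $S_z=S^U_z$ for $z\in U$. Then $S_x=\{a\}$, and $S\subseteq C$ by property 1.

Consider a constraint $c$, and choose any tuple $t^U\in R_c[S^U]$ for each part. By property 2, the tuple that agrees with $t^U$ on each $U$ belongs to $R_c[S]$. Since each $S^U$ is arc consistent, so is $S$.

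Now combine selections for the boxes $S^U$ in the same way, part by part. Whether $S_z$ is known depends only on $z$ and $S_z$, so the result has the required form. Choosing each $t^U$ inside the selection for $S^U$ shows that it is a selection for $S$. ∎

**Lemma 9.** If $M$ is a minimal stable box, then every $M_x$ is connected.

*Proof.* We first choose a sink $E_x$ of each $M_x$ so that every $R_c[E]$ is non-empty. This adapts the construction of consistent collections in [5].

A *walk* is a sequence $x_0,c_1,x_1,\dots,c_l,x_l$, where $x_{j-1}$ and $x_j$ are distinct variables in the scope of $c_j$. Its *relation* is the composition of the corresponding binary projections of the $R_{c_j}[M]$. This is a subdirect subalgebra of $M_{x_0}\times M_{x_l}$.

The relation of a walk from $x$ back to $x$ contains $(a,a)$ for each $a\in M_x$. To see this, follow the walk inside an arc consistent box $S\subseteq M$ with $S_x=\{a\}$.

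We choose the sinks one at a time, maintaining the following invariant: the relation of every walk between variables $x,x'$ already treated meets $E_x\times E_{x'}$. Let $y$ be the next variable. List the finitely many pairs $(x_j,\rho_j)$, for $1\le j\le m$, where $x_j$ has been treated and $\rho_j$ is the relation of a walk from $x_j$ to $y$. Put
$$Y=\{b\in M_y:\text{for each }j\text{ there is }a\in E_{x_j}\text{ with }(a,b)\in\rho_j\}.$$

We claim that $Y\ne\emptyset$. This is clear if $m=0$. Otherwise consider the subdirect subalgebra
$$\{(a_1,\dots,a_m):\text{there is }b\text{ with }(a_j,b)\in\rho_j\text{ for all }j\}.$$
Each of its binary projections is the relation of a walk between treated variables. By the invariant and Lemma 6, it meets $\prod_jE_{x_j}$, which proves the claim.

No arc leaves $Y$. Indeed, let $b\to b'$ with $b\in Y$, and take $(a,b),(a',b')\in\rho_j$ with $a\in E_{x_j}$. Then $(a\cdot a',b')\in\rho_j$ and $a\cdot a'\in E_{x_j}$. Hence $Y$ contains a sink, which we take as $E_y$. The invariant holds for walks between $y$ and earlier variables by the definition of $Y$, and for walks from $y$ to itself by the observation above.

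When all variables have been treated, the invariant for walks of length one and Lemma 6 give $R_c[E]\ne\emptyset$ for every $c$.

Join two variables if they are tied, with respect to $E$, in some $R_c[M]$. Partition $V$ into the components of this graph, and apply Lemma 8 with $B=M$ and $C=E$. Property 1 follows from the definition of tied variables, one edge at a time. Property 2 is Lemma 5(b). So $E$ is stable, and $E=M$ by minimality. ∎

Thus Theorem 3 applies to every constraint on a minimal stable box, although the algorithm has never computed an arc or a sink. This is what allows it to learn.

**Lemma 10.** Let $\mathcal K$ be a set of correct records, and let $M$ be a minimal stable box in which some $M_x$ has more than one element. Then we can find in polynomial time a correct record that is not in $\mathcal K$.

*Proof.* For each constraint $c$, compute the binary projections of $R=R_c[M]$, and hence its strands. Choose a set $J$ containing one variable from each strand, and a tuple $t\in\pi_J(R)$. For each $x\in J$, compute
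$$P_x=\{a\in M_x:t[x\leftarrow a]\in\pi_J(R)\}.$$

By Lemma 9 and Theorem 3, $\pi_J(R)$ is exactly the solution set of the parity equations: a solution of these equations can be extended to each strand separately. So $P_x=M_x$ if $x$ occurs in no equation. Otherwise $M_x$ has two classes, and $P_x$ is one of them. Whenever $P_x\ne M_x$, we *mark* $x$ and store the split that we have found.

Next, while a marked variable $x$ is matched with an unmarked variable $y$ in some $R_c[M]$, mark $y$. By Lemma 2(b), $M_y$ has two classes, and they are the images of the classes of $M_x$ under the binary projection. Store this split too.

All records of the stored splits are correct. We show that one of them is new. Suppose otherwise, so that $M_x$ is known for every marked $x$. By Lemma 7(a), $M$ has a selection $M'$.

Join two variables if they are matched in some $R_c[M]$, and partition $V$ into the components of this graph. Each part is wholly marked or wholly unmarked. Define a box $C$ as follows.

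- If $|M_x|=1$, then $x$ forms a part by itself, and we put $C_x=M_x$.
- On a marked part, put $C_x=M'_x$.
- On any other part $U$, choose an arc consistent box $S\subseteq M$ in which some variable of $U$ has a single value. Matched variables have corresponding classes, so each $S_x$ with $x\in U$ lies in one class of $M_x$. Let $C_x$ be that class.

If $x$ and $y$ are matched in $R_c[M]$, then $C_x$ and $C_y$ correspond under that matching, as witnessed by a tuple of $R_c[M']$ or $R_c[S]$. This gives property 1 of Lemma 8.

For property 2, let $t$ be an assignment of the scope of $c$ with entries in $C$, such that $t|_U\in\pi_U(R_c[M])$ for every part $U$. Each strand lies within one part, so $t$ satisfies the strand conditions of Theorem 3. Every variable in a parity equation is marked. On those variables $t$ has the same classes as any tuple of the non-empty relation $R_c[M']$, so it also satisfies the equations. Hence $t\in R_c$.

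By Lemma 8, $C$ is stable. But $C_x$ is a proper subset of $M_x$ whenever $|M_x|>1$, which contradicts the minimality of $M$. ∎

When $P_x\ne M_x$ in this proof, the two classes are precisely the extension equivalence classes of [12] for the variable $x$ and the constraint $\pi_J(R)$.

**Theorem 4.** There is a deterministic algorithm that, given a closed instance, finds a solution or correctly reports that there is none. It receives only the listed domains, the scopes and access to propagator queries. Counting each query as one step, its running time is bounded by a fixed polynomial in the total size of the domains and scopes.

*Proof.* Start with $\mathcal K=\emptyset$ and repeat the following steps.

1. Use Lemma 7 to find a minimal stable box $M$. If there is none, report that there is no solution.
2. If every $M_x$ is a singleton, output the corresponding assignment.
3. Otherwise, use Lemma 10 to add a new record to $\mathcal K$, and start again from the original domains.

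By induction, every record in $\mathcal K$ is correct. A solution is always a stable box, so the answer in step 1 is correct. A stable box is arc consistent, so the assignment in step 2 is a solution.

With $n$ variables and domains of size at most $d$, there are at most $nd^3$ records. Hence there are at most $nd^3+1$ rounds, each taking polynomial time. ∎

We can now state the classification. Recall that instances of $\mathrm{CSP}(\mathcal C)$ may use arbitrary listed domains.

**Theorem 5.** Let $\mathcal C$ be a catalogue of global constraints.

1. If $\mathcal C$ is closed, then $\mathrm{CSP}(\mathcal C)$ is polynomial-time Turing reducible to $\mathrm{CSP}_1(\mathcal C)$.
2. If $\mathcal C$ is not closed, then $\mathrm{CSP}(\mathcal C)$ is NP-hard.

Consequently, unless P = NP, $\mathrm{CSP}(\mathcal C)$ is tractable if and only if $\mathcal C$ is closed and $\mathrm{CSP}_1(\m…
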